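# Adaptive Discretization with Noise-Dependent Regret and Optimal Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** For episodic reinforcement learning with a Lipschitz optimal $Q$-function, Sinclair, Banerjee and Yu prove regret $\tilde O(H^{5/2}K^{(z+1)/(z+2)})$ using $HK^{d/(d+2)}$ stored estimates. Here $z$ is the zooming dimension and $d$ is the ambient dimension. We improve both guarantees with one algorithm. Its leading regret term is $H\sigma^{2/(z+2)}K^{(z+1)/(z+2)}$, where $\sigma\le H$ is the unknown noise level, and the exponent of $K$ falls to $z/(z+1)$ when the noise is small. It runs within any storage budget $M$, at an additional regret of $HK(H/M)^{1/d_{\mathcal S}}$, where $d_{\mathcal S}$ is the state dimension. Lower bounds show that none of these three terms can be removed. For fixed $H$ and $\sigma^2\ge K^{-1/(z+1)}$, this determines the optimal trade-off between regret and storage up to logarithms.

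## 1 Introduction

A controller that learns online spends reward, memory and computation. Adaptive discretization limits all three by resolving the state-action space finely only where the data call for it. Sinclair, Banerjee and Yu [1] show that its regret is governed by the zooming dimension, which measures the size of the set of near-optimal state-action pairs.

Their main theorem leaves two issues. First, the bound is the same for noisy and for nearly noiseless systems. Second, their algorithms keep an estimate for every active region of the state-action space, so the storage bound approaches $HK$ as the action dimension grows. They ask how much storage is really needed.

### 1.1 Our Contributions

We introduce AdaScan, a model-free algorithm that stores no $Q$-function. It works on hierarchical partitions with bounded branching, such as the dyadic partition of a cube.

**Informal Theorem 1.** *Suppose each $Q_h^\star$ is $L$-Lipschitz. Given room for $M$ records of logarithmic size, and knowing neither $z$ nor $\sigma$, AdaScan achieves*
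$$\mathrm{Regret}(K)\lesssim H(\sigma^2L^z)^{\frac1{z+2}}K^{\frac{z+1}{z+2}}+H(H^2L^z)^{\frac1{z+1}}K^{\frac z{z+1}}+LHK\Big(\frac HM\Big)^{\frac1{d_{\mathcal S}}}.$$

| Algorithm | Regret | Space |
|---|---|---|
| AdaQL [1] | $H^{5/2}K^{\frac{z+1}{z+2}}$ | $HK^{\frac d{d+2}}$ |
| AdaMB†, $d_{\mathcal S}>2$ [1] | $H^{3/2}K^{\frac{z+d_{\mathcal S}-1}{z+d_{\mathcal S}}}$ | $HK$ |
| AdaMB†, $d_{\mathcal S}\le2$ [1] | $H^{3/2}K^{\frac{z+1}{z+2}}$ | $HK^{\frac{d+d_{\mathcal S}}{d+2}}$ |
| KBVI-BUCB† [3] | $H^{1+\frac1{d+2}}K^{\frac{d+d_{\mathcal S}}{d+d_{\mathcal S}+1}}$ | $HK$ |
| AdaScan, any noise | $H^{1+\frac2{z+2}}K^{\frac{z+1}{z+2}}$ | $HK^{\frac{d_{\mathcal S}}{z+2}}$ |
| AdaScan, noise $\sigma$ | $H\sigma^{\frac2{z+2}}K^{\frac{z+1}{z+2}}+H^{1+\frac2{z+1}}K^{\frac z{z+1}}$ | $HK^{\frac{d_{\mathcal S}}{z+1}}$ |

*Table 1. Logarithms and Lipschitz constants are omitted. A dagger marks results that also need Lipschitz transitions. The first three rows are from Table 1 of [1].*

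### 1.2 Motivating Examples

**Random Dynamics, Predictable Value.** In the ambulance model of [1] with relocation costs only, rewards are deterministic and $V_h^\star$ is constant. Thus $\sigma=0$, although arrivals are random. With one ambulance $z=1$, and the guarantee improves from $K^{2/3}$ to $K^{1/2}$.

**Many Controls, Few Sensors.** Suppose $d_{\mathcal S}=1$ and $z=d=8$. For regret $K^{9/10}$, the storage bound of [1] is $K^{4/5}$. Ours is $K^{1/10}$, and this exponent is optimal.

### 1.3 Related Work

**Nonparametric Algorithms.** The zooming dimension comes from bandits [6, 7]. Cao and Krishnamurthy [2] brought it to reinforcement learning. Their revised bound is $H^{5/2+1/(2z+4)}K^{(z+1)/(z+2)}$, with polynomial dependence on the doubling constant. See [5] for a randomized variant. Under Lipschitz transitions, [3, 4] report better horizon factors in terms of the ambient dimension. We know of no earlier zooming bound for reinforcement learning that adapts to the noise or holds under a storage budget.

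**Noise-Dependent Guarantees.** Such bounds are known for tabular problems [10, 11], and our noise level is a variant of the quantities in [11]. For metric problems known to be deterministic, Yang, Ni and Wang [8] obtain the exponent $(d-1)/d$.

**Learning in Small Space.** Liau et al. [12] solve stochastic bandits in constant space by scanning the arms repeatedly. Zhu and Huang [13] attain the zooming rate for Lipschitz bandits with logarithmically many bits; see also [14]. We take the idea of repeatedly traversing an action tree from this line of work. Its rewards are stationary, whereas Bellman targets drift as later steps are learned.

**Techniques.** Charging errors to gaps is the clipping idea of [15], as used in [1, 2]. Lowering an optimistic value only after a statistical check goes back to Delayed Q-learning [16]. Our test statistic rests on an inequality from [17], and our telescoping of squares adapts the total-variance argument of [9]. The lower bounds use needle-in-a-haystack instances as in [7].

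### 1.4 Outline of Paper

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results and Section 5 explains the argument. Complete proofs are in Appendices A–H.

## 2 Preliminaries

### 2.1 MDP and Policies

An agent interacts for $K$ episodes with an MDP of horizon $H$ and rewards in $[0,1]$. In episode $k$ it receives an arbitrary initial state $X_1^k$ and fixes a policy $\pi^k$. At step $h$ it plays $A_h^k$ in state $X_h^k$, earns $R_h^k$ and moves to $X_{h+1}^k$. We call the pair $(k,h)$ a *play*.

### 2.2 Value Function and Bellman Equations

The optimal values satisfy $V_{H+1}^\star=0$, $V_h^\star(x)=\sup_aQ_h^\star(x,a)$ and
$$Q_h^\star(x,a)=\mathbb E[R_h+V_{h+1}^\star(X_{h+1})\mid X_h=x,A_h=a].$$
Let $\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$. Telescoping gives
$$\mathrm{Regret}(K):=\sum_{k=1}^K(V_1^\star-V_1^{\pi^k})(X_1^k)=\sum_{k=1}^K\mathbb E^{\pi^k}\Big[\sum_h\mathrm{gap}_h(X_h,A_h)\,\Big|\,X_1=X_1^k\Big].\tag{1}$$

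### 2.3 Metric Space and Lipschitz Assumptions

The space $\mathcal S\times\mathcal A$ is a compact metric space of diameter at most one.

**Assumption 1.** Each $Q_h^\star$ is $L$-Lipschitz for a known $L\ge1$. Rounding up, we take $L$ to be a power of two.

As in [1], the agent has oracle access to nested finite partitions $\mathcal P_0=\{\mathcal S\times\mathcal A\},\mathcal P_1,\dots$ into *regions* $B=\mathcal S(B)\times\mathcal A(B)$. A region of level $\ell(B)=\ell$ has diameter at most $2^{-\ell}$ and a center $(\tilde x(B),\tilde a(B))\in B$. Centers of level $\ell$ are at least $2^{-\ell}$ apart.

**Assumption 2.** The sets $\mathcal S(B)$, $B\in\mathcal P_\ell$, form a partition $\mathcal S_\ell$ of $\mathcal S$ into *cells*. For $m\ge\ell$, a cell of $\mathcal S_\ell$ contains at most $\kappa2^{d_{\mathcal S}(m-\ell)}$ cells of $\mathcal S_m$. A region has at most $b$ children with any given state component.

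Dyadic cubes satisfy this with $\kappa=1$ and $b=2^{d_{\mathcal A}}$. Such branching bounds are used in [1] to define AdaMB and to bound storage, though not in the regret bound for AdaQL.

### 2.4 Zooming Dimension and Noise Level

**Definition 2.1.** The near-optimal set is $Z_h^r=\{(x,a):\mathrm{gap}_h(x,a)\le12L(H+1)r\}$. Step $h$ has *zooming dimension* at most $z_h$, with constant $c_h\ge1$, if the packing numbers satisfy $N_r(Z_h^r)\le c_hr^{-z_h}$ for all $r\in(0,1]$.

This is the definition of [1], with its unspecified Lipschitz-dependent constant set to $12L$. We always take $z_h\ge d_{\mathcal S}$. On cubes this is automatic, since $Z_h^r$ projects onto $\mathcal S$. Write $z=\max_hz_h$ and $c=\max_hc_h$.

**Definition 2.2.** The *noise level* $\sigma$ is given by
$$\sigma^2=\sup_{\pi,x}\mathbb E^\pi\Big[\sum_{h=1}^H\mathrm{Var}\big(R_h+V_{h+1}^\star(X_{h+1})\mid X_h,A_h\big)\,\Big|\,X_1=x\Big].$$

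**Lemma 2.3.** *We have $\sigma^2\le\min\{H^2,\ HL^2,\ 2H\sup_xV_1^\star(x)\}$.*

*Proof.* The variable $Y=R_h+V_{h+1}^\star(X_{h+1})$ lies in an interval of length $1+L\le2L$, so its conditional variance is at most $L^2$. Write $V=V_h^\star(X_h)$ and $V'=V_{h+1}^\star(X_{h+1})$. Given $(X_h,A_h)$, the variance is also at most
$$\mathbb E(Y-V)^2=\mathbb EY^2-V^2+2V\mathrm{gap}_h\le\mathbb E\big[V'^2-V^2+2H(R_h+\mathrm{gap}_h)\big].$$
Summing over $h$ and taking expectations gives $2HV_1^\star(x)-V_1^\star(x)^2$, which is at most $H^2$. ∎

## 3 Algorithm

AdaScan keeps one optimistic value for each step and state cell. It walks through the actions, trying to refute that any of them comes close to this value. Once all have been refuted, it lowers the value and starts again.

### 3.1 Adaptive Partition

Fix $\delta\in(0,1)$ and let $\iota=\lceil\log_2(32LHK/\delta)\rceil$. The episodes are divided into consecutive *runs*, each with a level $m$ and a rate $\eta$ (Section 3.5). Within a run, put
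$$\gamma=L2^{-m},\qquad f=\iota/\eta,\qquad\beta(B)=\min\{H,L2^{-\ell(B)}\},\qquad\psi(u)=u-\eta u^2.$$

For $C\in\mathcal S_m$, let $\mathcal T_C$ be the tree of regions $B$ with $\ell(B)\le m$ and $\mathcal S(B)\supseteq C$, with children in a fixed order. This tree is never stored. A *test* is a sequence of plays at one node, and a *sweep* is one traversal of the tree. Each pair $(h,C)$ has a *record* containing:

- a value $v$, initially $H-h+1$;
- a pointer $B\in\mathcal T_C$, initially the root;
- the length $n$ and statistic $\Psi$ of the current test;
- the length $t$ and *bill* $\Phi$ of the current sweep;
- the bill $\Phi^-$ of the previous sweep.

The last five numbers start at zero. Let $v_h^k(x)$ be the value in the step-$h$ record of the cell containing $x$ at the start of episode $k$. Set $v_{H+1}^k=0$.

### 3.2 Selection Rule

At play $(k,h)$, open the record $(h,C)$ with $X_h^k\in C$ and play $A_h^k=\tilde a(B)$. The records at the start of the episode therefore determine $\pi^k$.

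### 3.3 Maintaining Estimates

Round $R_h^k$ up to a multiple $\tilde R_h^k$ of $\gamma$, and form the target $Y=\tilde R_h^k+v_{h+1}^k(X_{h+1}^k)$. If $n=0$, add $f$ to $\Phi$. Then add $\beta(B)$ to $\Phi$, increase $n$ and $t$ by one, and compute
$$s=\gamma\Big(1+\Big\lfloor\frac{\Phi^-}{\iota\gamma t}\Big\rfloor\Big),\qquad\theta=\max\{0,\ v-s-\beta(B)\},\qquad\Psi\leftarrow\Psi+\psi(\theta-Y).$$
The *slack* $s$ is nonincreasing during a sweep and satisfies
$$\max\Big\{\gamma,\frac{\Phi^-}{\iota t}\Big\}\le s\le\gamma+\frac{\Phi^-}{\iota t}.\tag{2}$$

### 3.4 Splitting Rule

After the update, the test may end in one of two ways. In both, $n$ and $\Psi$ are reset to zero.

1. **Reject.** If $\Psi\ge f$, move $B$ to the next node in depth-first order that is not a descendant of $B$. If there is none, the sweep is *complete*. In that case set $v\leftarrow\max\{0,v-s\}$ and $\Phi^-\leftarrow\Phi$, reset $\Phi$ and $t$ to zero, and return $B$ to the root.
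2. **Split.** Otherwise, if $\ell(B)<m$ and $n\beta(B)\ge bf$, move $B$ to its first child.

### 3.5 Choosing the Level and Rate

A level $m$ is *allowed* if $1/K\le L2^{-m}\le1/2$ and $\kappa H2^{d_{\mathcal S}m}\le M$. AdaScan takes the allowed levels from finest to coarsest. At each level it tries in turn the rates
$$\eta\in\mathcal E=\{2^{-j}/(64H):j=0,\dots,\iota-1\}.$$
Each run starts with fresh records. Its *score* is
$$G=\sum_k\Big(v_1^k(X_1^k)-\sum_h\tilde R_h^k\Big),$$
summed over its episodes so far. The run is abandoned after the first episode at which $G>350\gamma HK$. If no run remains, the agent plays a fixed action.

## 4 Main Results

The symbol $\lesssim$ hides absolute constants and fixed powers of $\iota$, $b$, $\kappa$ and $c$.

### 4.1 Regret Minimization Guarantees

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and put $\Gamma=64b\kappa\iota^4$. Suppose $r>0$ satisfies*
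$$\Gamma\Big(\frac{\sigma^2}{HL^2r^2}+\frac H{Lr}\Big)\sum_{h=1}^Hc_hr^{-z_h}\le K\qquad\text{and}\qquad\kappa Hr^{-d_{\mathcal S}}\le M.\tag{3}$$
*Then, for any initial states and with probability at least $1-\delta$, AdaScan has*
$$\mathrm{Regret}(K)\le3000\,\iota\,LHKr.$$
*The algorithm does not use $r$, $\sigma$, $c_h$ or $z_h$.*

**Corollary 4.2.** *Each of the following holds with probability at least $1-\delta$.*

*(i) For every budget $M$,*
$$\mathrm{Regret}(K)\lesssim H(\sigma^2L^z)^{\frac1{z+2}}K^{\frac{z+1}{z+2}}+H(H^2L^z)^{\frac1{z+1}}K^{\frac z{z+1}}+LHK(H/M)^{1/d_{\mathcal S}}.$$

*(ii) If $M\ge\kappa HK^{d_{\mathcal S}/(z+2)}$, then whatever the noise level,*
$$\mathrm{Regret}(K)\lesssim L\min\Big\{H^{1+\frac2{z+2}}K^{\frac{z+1}{z+2}},\ H^{3/2}\Big(\sum_hK^{\frac{2(z_h+1)}{z_h+2}}\Big)^{1/2}\Big\}.$$

**Comparison to AdaQL.** Theorem 4.1 of [1] gives $LH^{3/2}\sum_hK^{(z_h+1)/(z_h+2)}$. Part (ii) is never larger, up to the hidden factors. For equal $z_h$ it replaces $H^{5/2}$ by $H^{1+2/(z+2)}$. Optimizing the scale-by-scale bound in the appendix of [1] would give $H^{1+3/(z+2)}$, which is still larger. The single budget $M=\kappa HK^{d_{\mathcal S}/(d_{\mathcal S}+2)}$ gives (ii) for all $z$ at once.

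**Comparison to Model-Based Methods.** By Lemma 2.3, the leading term of (i) is at most $LH^{1+1/(z+2)}K^{(z+1)/(z+2)}$. For $z=d$ this has the horizon factor of [3], a smaller power of $K$ whenever $d_{\mathcal S}>1$, and no assumption on the transitions. For $d_{\mathcal S}\le2$ and Lipschitz transitions, Theorem 4.1 of [1] gives AdaMB a leading term linear in $H$. We do not improve that horizon factor under worst-case noise.

### 4.2 Lower Bounds

Let $\mathcal S=[0,1]^{d_{\mathcal S}}$ and $\mathcal A=[0,1]^{d_{\mathcal A}}$ carry the $\ell_\infty$ metric, with $d_{\mathcal S},d_{\mathcal A}\ge1$ and $d=d_{\mathcal S}+d_{\mathcal A}$. Let $\mathfrak M(z,\sigma)$ be the class of MDPs that satisfy Assumption 1, have noise level at most $\sigma$, and have zooming dimension at most $z$ with constant $C_d(LH)^d$. Here $C_d$ is a large enough constant depending only on $d$.

An *$M$-bit algorithm* carries only an $M$-bit string from one episode to the next. It may use the episode index, a random seed and unlimited computation for free.

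**Theorem 4.3.** *Let $z\in[d_{\mathcal S},d]$, and let the initial states be independent and uniform. There is a constant $a_d>0$ with the following properties.*

*(i) For $0<\sigma^2\le H/16$, every algorithm has, on some instance in $\mathfrak M(z,\sigma)$,*
$$\mathbb E\,\mathrm{Regret}(K)\ge a_dHK\min\Big\{\frac\sigma{\sqrt H},\ \Big(\frac{\sigma^2L^z}{HK}\Big)^{\frac1{z+2}}\Big\}.$$

*(ii) Every $M$-bit algorithm has, on some instance in $\mathfrak M(d_{\mathcal S},0)$,*
$$\mathbb E\,\mathrm{Regret}(K)\ge a_dHK\min\{1,\ L(H/M)^{1/d_{\mathcal S}}\}.$$

The middle term of Corollary 4.2(i) is a price of not knowing $\sigma$.

**Theorem 4.4.** *Let $H=L=1$, $d_{\mathcal S}\le z\le d_{\mathcal A}$ and $A\ge1$. Suppose one algorithm has expected regret at most $A\sigma^{2/(z+2)}K^{(z+1)/(z+2)}+\Upsilon$ on $\mathfrak M(z,\sigma)$, for all $\sigma\ge0$ and all initial states. Then*
$$\Upsilon\ge\tfrac1{128}\big\lfloor(64A)^{-2}K^{1/(z+1)}\big\rfloor^z.$$

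### 4.3 Space and Time Complexity Guarantees

**Theorem 4.5.** *AdaScan holds at most $M$ records and a constant number of other variables, each of $O(\iota\log 2b)$ bits. It uses $O(HK+\iota^2M)$ arithmetic operations and partition queries in total.*

**The Optimal Trade-Off.** Fix $H$, $L$ and $d$, and let $K^{-1/(z+1)}\le\sigma^2\le H/16$. The middle term of Corollary 4.2(i) is then dominated by the first. Take $\delta=1/K$ and use Theorems 4.3 and 4.5. The minimax expected regret of $M$-bit algorithms on $\mathfrak M(z,\sigma)$ is
$$\tilde\Theta\Big(\sigma^{\frac2{z+2}}K^{\frac{z+1}{z+2}}+KM^{-1/d_{\mathcal S}}\Big).$$
In particular, for constant noise, $\tilde\Theta(K^{d_{\mathcal S}/(z+2)})$ bits are necessary and sufficient for the zooming rate. This answers the storage question of [1] in its dependence on $K$.

## 5 Proof Sketch

### 5.1 Concentration, Clean Events, and Optimism (Appendices C and D)

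The tests are one-sided. Optimistic values at later steps raise the targets, which can delay a rejection but cannot cause a false one. A complete sweep therefore certifies that $v$ exceeds the optimal value by at least the final slack.

### 5.2 Upper Bound via Clipping (Appendix E)

The difficulty is that each sweep forgets what the previous one rejected. If later values decline slowly, a record could make very many sweeps and pay each time to reject the same actions.

The slack rule prevents this. By (2), a short sweep that follows an expensive one lowers $v$ substantially, which can happen only $O(H\iota^2)$ times. A long sweep accumulates so much overestimation that a $1/(6H)$ fraction of it covers the preceding bill. So only $O(H\iota^2)$ bills per record remain, and clipping reduces each to its near-optimal regions.

### 5.3 Regret Bound (Appendix F)

The score is bounded by the bills plus $\eta$ times the squared temporal differences. Those squares are bounded in turn by $\sigma^2K$ and by the same costs. Solving these inequalities gives
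$$G\lesssim\gamma HK+\eta\sigma^2K+H\mathcal N/\eta,$$
where $\mathcal N$ counts near-optimal nodes. A run whose parameters balance these terms is never abandoned. The runs before it cost only a logarithmic factor more.

## 6 Conclusion

Zooming regret can adapt to the noise, and the storage it requires is that of the state space alone at the target resolution. Two gaps remain. For $z=d$, the leading upper and lower bounds differ by $H^{1/(d+2)}$. The term $K^{z/(z+1)}$ is shown to be necessary only for $z\le d_{\mathcal A}$ and unknown noise. Our constants are large, and we make no claim about empirical performance.

## A Table of Notation

The following quantities belong to a play $(k,h)$. We drop indices where possible.

| Symbol | Definition |
|---|---|
| $v,\ Q,\ \mathrm{gap}$ | $v_h^k(X_h^k)$, $\ Q_h^\star(X_h^k,A_h^k)$, $\ \mathrm{gap}_h(X_h^k,A_h^k)$ |
| $s,\ \beta,\ \theta,\ Y$ | the quantities of Section 3.3 |
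| $e,\ u$ | $v-Y$ and $\theta-Y$ |
| $\zeta$ | $Q-R_h^k-V_{h+1}^\star(X_{h+1}^k)$ |
| $\varrho$ | $\tilde R_h^k-R_h^k\in[0,\gamma]$ |
| $\Delta,\ W$ | $v-V_h^\star(X_h^k)$ and $v-Q=\Delta+\mathrm{gap}$; both are zero at step $H+1$ |
| $\chi$ | $W_h^k-\Delta_{h+1}^k$ |

Since $1/\gamma$ is an integer, $\tilde R_h^k\le1$. Hence $v,\theta,Y\in[0,H]$ and $e,u,\zeta,W\in[-H,H]$. The $\zeta$ are martingale differences in the order of play. We also have $f\ge64H\iota$ and $\iota\ge\max\{5,\ 1+\ln(HK)\}$.

The definitions give $G=\sum e$, together with
$$\chi=e-\zeta+\varrho,\qquad\sum_{j\ge h}\chi_j^k=W_h^k+\sum_{j>h}\mathrm{gap}_j^k.\tag{4}$$

## B Properties of the Adaptive Partition

Call $B\in\mathcal T_C$ *near* at step $h$ if $\ell(B)<m$ and $\inf_B\mathrm{gap}_h\le12HL2^{-\ell(B)}$. Let $\mathcal N_{h,C}$ count the near nodes, and let $\mathcal N=\sum_{h,C}\mathcal N_{h,C}$. An allowed level has $1\le m\le\iota$. In particular the root is near, so $\mathcal N_{h,C}\ge1$.

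**Lemma B.1.** *For an allowed level $m$:*

1. *The action sets of the children of an internal node $B\in\mathcal T_C$ cover $\mathcal A(B)$.*
2. *$Q_h^\star$ varies by at most $\beta(B)$ on $B$. If $x,x'$ share a cell of level $\ell$, then $|Q_h^\star(x,a)-Q_h^\star(x',a)|\le L2^{-\ell}$ for every $a$.*
3. *$\mathcal N\le\kappa\iota\sum_hc_h2^{mz_h}$.*

*Proof.* For $x\in C$ and $a\in\mathcal A(B)$, some child of $B$ contains $(x,a)$. Its state component is a cell of level at most $m$ containing $x$, and so contains $C$. This proves 1.

Part 2 follows from Assumption 1 and $0\le Q_h^\star\le H$, because $(x,a)$ and $(x',a)$ share a region of level $\ell$.

By part 2, $\mathrm{gap}_h$ varies by at most $2L2^{-\ell}$ on a region of level $\ell$. The center of a near region thus lies in $Z_h^{2^{-\ell}}$. Centers are separated, so there are at most $c_h2^{\ell z_h}$ such regions. Each belongs to at most $\kappa2^{d_{\mathcal S}(m-\ell)}\le\kappa2^{z_h(m-\ell)}$ trees. Summing over $\ell<m$ and $h$ proves 3. ∎

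## C Concentration and Clean Events

**Lemma C.1.** *Fix $\eta^\circ\in\mathcal E$. With probability at least $1-\delta$, all of the following hold. We call this the clean event.*

- **(E1)** *Over every initial segment of every test, $\sum\psi(\zeta)<f$.*
- **(E2)** *Over every initial segment of every run, $-\sum w\zeta\le f+\eta\sum\zeta^2$. Here the weights are $w_j^k=W_j^k/H$, or $w_j^k=\mathbb 1[j\ge h]$ for any fixed $h$.*
- **(E3)** *Over all $HK$ plays, $-\sum\zeta\le\iota/\eta^\circ+\eta^\circ\sum\zeta^2$.*
- **(E4)** *Over all $HK$ plays, $\sum\zeta^2\le2\sigma^2K+H^3\iota$ and $\mathrm{Regret}(K)\le2\sum\mathrm{gap}+2H^2\iota$.*

*Proof.* For $x\ge-1/2$ we have $\exp(x-x^2)\le1+x$ [17]. So if the $\xi_i$ are martingale differences bounded by $H$, then $\exp(\eta\sum\psi(\xi_i))$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, $\sum\psi(\xi_i)$ ever reaches $\iota/\eta$ with probability at most $\exp(-\iota)$.

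For (E1), apply this conditionally to the test that starts at $(k,h)$, if there is one. Whether a later play belongs to that test is known before its $\zeta$ is drawn. This gives $HK$ events. For (E2), apply it to $\xi=-w\zeta$ in the run that starts at episode $k$, if there is one. The weights are predictable and $|w|\le1$. This gives $(H+1)K$ events, and (E3) is one more.

For $\xi\in[0,1]$, convexity gives $\mathbb E\exp(\xi)\le\exp(2\mathbb E\xi)$ and $\mathbb E\exp(-\xi)\le\exp(-\mathbb E\xi/2)$. Let $\xi_k\in[0,1]$ be adapted, with conditional means $\mu_k$. By Markov's inequality, each of
$$\sum\xi_k\le2\sum\mu_k+\iota,\qquad\sum\mu_k\le2\sum\xi_k+2\iota$$
fails with probability at most $\exp(-\iota)$. Use the first with $\xi_k=H^{-3}\sum_h(\zeta_h^k)^2$, for which $\mu_k\le\sigma^2/H^3$. Use the second with $\xi_k=H^{-2}\sum_h\mathrm{gap}_h^k$, together with (1). This gives (E4).

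The total failure probability is at most $6HK\exp(-\iota)\le\delta$. ∎

We work on the clean event throughout Appendices D–F.

## D Optimism

**Lemma D.1.** *In every run, $v_h^k\ge V_h^\star$ for all $h$ and $k$. When a sweep of $(h,C)$ completes with final slack $\bar s$, we have $v-\bar s\ge\sup_CV_h^\star$.*

*Proof.* Initial values are optimistic. Assume optimism at the start of every episode of the run up to $k$, and consider a sweep that completes in episode $k$.

Let $B$ be rejected in this sweep. Over its test, $\sum\psi(u)\ge f>\sum\psi(\zeta)$ by (E1). Since $\psi$ is increasing on $[-H,H]$, some play of the test has $u>\zeta$. At that play, the induction hypothesis shows that $Y$ is at least the reward plus the optimal value of the next state. Hence $\theta-Q\ge u-\zeta>0$.

As $Q\ge0$, this forces $\theta=v-s-\beta(B)$. The state-action pair of the play lies in $B$, so Lemma B.1(2) gives
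$$\sup_BQ_h^\star\le Q+\beta(B)<v-s\le v-\bar s.$$

In a complete sweep every tested node is rejected or split, and all children of a split node are tested. By Lemma B.1(1), the rejected regions cover $C\times\mathcal A$. Thus $\sup_CV_h^\star\le v-\bar s$, and the new value is optimistic. ∎

In particular, $0\le\Delta\le W\le H$ at every play of a run.

## E Upper Bound via Clipping

Fix a run and stop it after any of its episodes. Through Lemma F.2, sums range over the plays of this stopped run, and unfinished tests and sweeps are included. The total of all bills is
$$F=f\cdot\#\{\text{tests}\}+\sum\beta.$$

**Lemma E.1.** *The bill of any sweep of $(h,C)$ is at most*
$$5bf\mathcal N_{h,C}+\sum_{\text{plays of the sweep}}\Big(2\gamma+\frac{\mathrm{gap}}{6H}\Big).$$

*Proof.* Every tested node other than the root is one of at most $b$ children of a split node. The test of a split node has $\sum\beta\ge bf$. The bill is therefore at most $f+2\sum\beta$.

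Plays at level $m$ have $\beta=\gamma$. Plays at other nodes that are not near have $\beta\le\mathrm{gap}/(12H)$. A near node is tested at most once in the sweep, and the splitting rule bounds its total $\beta$ by $bf+H\le2bf$. Finally, $f+4bf\mathcal N_{h,C}\le5bf\mathcal N_{h,C}$. ∎

**Lemma E.2.** *We have*
$$F\le35bH\iota^2f\mathcal N+2\gamma HK+\frac1{6H}\sum W.$$

*Proof.* Fix $(h,C)$ and number its sweeps $p=1,2,\dots$. Let sweep $p$ have length $t_p$, bill $\Phi_p$ and value $v_p$. Put $D_p=v_p-\sup_CV_h^\star\in[0,H]$. If sweep $p$ completes with final slack $\bar s_p$, then (2) and Lemma D.1 give
$$\gamma\le\bar s_p\le D_p,\qquad D_{p+1}=D_p-\bar s_p.$$

Call a complete sweep *productive* if $\bar s_p\ge D_p/(6H\iota)$. At the $j$th productive sweep,
$$\frac1K\le\gamma\le D_p\le H\exp\Big(-\frac{j-1}{6H\iota}\Big).$$
So there are at most $1+6H\iota^2$ productive sweeps.

If sweep $p\ge2$ is complete and not productive, then (2) gives
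$$\Phi_{p-1}\le\iota t_p\bar s_p\le\frac{t_pD_p}{6H}\le\frac1{6H}\sum_{\text{plays of sweep }p}\Delta.\tag{5}$$

This covers every bill except those of the last two sweeps and of sweeps immediately before a productive one. There are at most $3+6H\iota^2\le7H\iota^2$ exceptions, and we bound them by Lemma E.1. Each play contributes its $\Delta$ at most once through (5), and its gap at most once through Lemma E.1. Sum over records and use $W=\Delta+\mathrm{gap}$. ∎

## F Regret Decomposition

Put $\Lambda=\gamma HK+f+\eta\sum\zeta^2$. For a test $\tau$, define the nonnegative cost
$$J_\tau=\tfrac98\Big(f+\sum_\tau(s+\beta)\Big)+2\eta\sum_\tau e^2,\qquad J=\sum_\tau J_\tau.$$

**Lemma F.1.** *Every test has $\sum_\tau e\le J_\tau$. Moreover, $J\le3F+10\Lambda$.*

*Proof.* Write $e=u+y$, where $y=v-\theta\in[0,\min\{H,s+\beta\}]$. Before the last play of $\tau$ its statistic is below $f$, so $\sum_\tau\psi(u)\le f+H\le\frac98f$. Also
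$$\eta u^2\le2\eta e^2+2\eta Hy\le2\eta e^2+y/32.$$
Summing $e=\psi(u)+\eta u^2+y$ over $\tau$ proves the first claim.

By (2) and $\sum_{t\le K}1/t\le\iota$, the slacks of sweep $p$ add up to at most $\gamma t_p+\Phi_{p-1}$, where $\Phi_0=0$. Hence $\sum s\le\gamma HK+F$, and
$$J\le\tfrac94F+\tfrac98\Lambda+2\eta\sum e^2.\tag{6}$$

It remains to bound the squares. Within an episode,
$$\chi_h^2=2W_h\chi_h-W_h^2+\Delta_{h+1}^2\le2W_h\chi_h-W_h^2+W_{h+1}^2.$$
Telescoping and using (4) gives
$$\sum\chi^2\le2\sum We-2\sum W\zeta+2\sum W\varrho.$$

During a test, the value and the action are fixed and the states share a cell of level $m$. By Lemma B.1(2), $W$ exceeds its minimum $W_\tau\in[0,H]$ over the test by at most $\gamma$. Therefore
$$\sum_\tau We\le W_\tau\sum_\tau e+\gamma H|\tau|\le HJ_\tau+\gamma H|\tau|.$$
Next, (E2) gives $-\sum W\zeta\le H(f+\eta\sum\zeta^2)$, and $\sum W\varrho\le\gamma H^2K$. Together these yield $\sum\chi^2\le2H(J+2\Lambda)$.

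Since $e^2\le3(\chi^2+\zeta^2+\varrho^2)$ and $\eta H\le1/64$,
$$2\eta\sum e^2\le\tfrac3{16}(J+2\Lambda)+6\Lambda.$$
Substituting in (6) gives $\frac{13}{16}J\le\frac94F+\frac{15}2\Lambda$, which implies the second claim. ∎

**Lemma F.2.** *After every episode of a run, $G\le210bH\iota^2f\mathcal N+34\Lambda$.*

*Proof.* Each test belongs to a single step and has $J_\tau\ge0$. So $\sum_k\sum_{j\ge h}e_j^k\le J$ for every $h$, and in particular $G\le J$. By (4) and (E2),
$$\sum_kW_h^k\le\sum_k\sum_{j\ge h}(e_j^k-\zeta_j^k+\varrho_j^k)\le J+\Lambda\le3F+11\Lambda.$$
Sum over $h$ and insert the result in Lemma E.2:
$$F\le35bH\iota^2f\mathcal N+\tfrac12F+\tfrac{23}6\Lambda.$$
Thus $F\le70bH\iota^2f\mathcal N+8\Lambda$. The claim follows from $G\le3F+10\Lambda$. ∎

**Proof of Theorem 4.1.** If $Lr\ge1/4$, the bound exceeds $HK$ and is trivial. Otherwise choose $m$ with $r\le2^{-m}<2r$, and let $\gamma=L2^{-m}<1/2$. The first inequality of (3) implies $\gamma\ge1/K$. With the second, this shows that $m$ is allowed.

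*Choice of rate.* Put $\eta_0=b\iota^3\mathcal N/(\gamma K)$. Lemma B.1(3) and (3) give
$$64\eta_0\Big(\frac{\sigma^2}{\gamma H}+H\Big)\le1.$$
Thus $\eta_0\le\max\mathcal E$, and also $\eta_0\ge1/K\ge\min\mathcal E$. Choose $\eta\in\mathcal E\cap[\eta_0,2\eta_0]$ and let $f=\iota/\eta$. Then
$$\eta\sigma^2\le\gamma H,\qquad b\iota^2f\mathcal N\le\gamma K.\tag{7}$$
This rate is deterministic, so we may take $\eta^\circ=\eta$ in Lemma C.1. By (E4), (7) and $\eta H^3\iota\le Hf$,
$$f+\eta\sum_{\text{all plays}}\zeta^2\le2Hf+2\gamma HK\le3\gamma HK.\tag{8}$$

*The run $(m,\eta)$ is never abandoned.* If this run is reached, it has $\Lambda\le4\gamma HK$ by (8). Lemma F.2 and (7) then keep its score at most $346\gamma HK$. Every episode therefore belongs to a run of some level $m'\ge m$.

*Summing over runs.* An episode raises the score by at most $H$. A run of level $m'$ thus ends with score at most $351L2^{-m'}HK$. There are at most $\iota$ runs per level, so the final scores add up to at most $702\iota\gamma HK$. Summing over all plays, (4), (E3) and (8) give
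$$\sum\mathrm{gap}\le\sum e-\sum\zeta+\sum\varrho\le(702\iota+4)\gamma HK.$$
Finally, $2H^2\iota\le Hf\le\gamma HK$. By (E4),
$$\mathrm{Regret}(K)\le(1404\iota+9)\gamma HK\le3000\,\iota LHKr.\qquad∎$$

**Proof of Corollary 4.2.** For each choice of $r$ below we may assume $Lr\le1$, since otherwise $\mathrm{Regret}(K)\le LHKr$ trivially. Then $\sum_hc_hr^{-z_h}\le Hcr^{-z}$. For (i), condition (3) holds with
$$r=\max\Big\{\Big(\frac{2\Gamma c\sigma^2}{L^2K}\Big)^{\frac1{z+2}},\ \Big(\frac{2\Gamma cH^2}{LK}\Big)^{\frac1{z+1}},\ \Big(\frac{\kappa H}M\Big)^{\frac1{d_{\mathcal S}}}\Big\}.$$

For (ii), use $\sigma^2\le H^2$, $Lr\le1$ and $L\ge1$. The first inequality of (3) then follows from $2\Gamma H\sum_hc_hr^{-z_h-2}\le K$. Consider
$$r=\Big(\frac{2\Gamma cH^2}K\Big)^{\frac1{z+2}}\qquad\text{and}\qquad r=\Big(2\Gamma H\sum_hc_hK^{-\frac2{z_h+2}}\Big)^{1/2}.$$
The first satisfies this inequality directly. The second does because $r\ge K^{-1/(z_h+2)}$, so that $r^{-z_h}\le K^{1-2/(z_h+2)}$. Both are at least $K^{-1/(z+2)}$, which gives the storage condition. Apply Theorem 4.1 with the smaller one. ∎

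## G Bound on Time and Storage Complexity

**Proof of Theorem 4.5.** An allowed level has $H|\mathcal S_m|\le\kappa H2^{d_{\mathcal S}m}\le M$ records, and runs reuse the same space.

The numbers $1/\gamma\le K$ and $1/\eta\le64H2^\iota$ are integers. The fields $v,\Phi,\Phi^-$ are multiples of $\gamma$ in $[0,K(f+H)]$. The statistic $\Psi$ is a multiple of $\eta\gamma^2$ with $|\Psi|\le2HK$. The counters are at most $K$, and the score is a multiple of $\gamma$ in $[-HK,HK]$. Each is therefore stored exactly in $O(\iota)$ bits. A pointer is a string of at most $m\le\iota$ digits in base $b$.

A play needs one cell lookup and a constant number of arithmetic operations. A pointer descends at most one edge per play, and it climbs no more edges than it has descended. Pointer moves thus take constant amortized time. There are at most $\iota^2$ runs, each initialized in $O(M)$ operations. ∎

## H Lower Bounds

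### H.1 Construction

Let $n\ge1$ be an integer and $\epsilon=1/n$. For $w\in[0,d_{\mathcal A}]$, define the $\epsilon$-separated grid
$$\mathcal G_w=\epsilon\{0,1,\dots,\lceil n^{w/d_{\mathcal A}}\rceil\}^{d_{\mathcal A}}\subseteq\mathcal A.$$
It has between $n^w+1$ and $3^{d_{\mathcal A}}n^w$ points. For every $r\in(0,1]$ it is covered by at most $3^{d_{\mathcal A}}r^{-w}$ cubes of side $r$. For $r\le\epsilon$ this follows from its size. For $r>\epsilon$, it follows because the grid lies in a cube of side $2r^{1-w/d_{\mathcal A}}$.

For Theorem 4.3, take $n\ge L$ and an $\epsilon$-separated set $\mathcal G\subseteq\mathcal A$. Divide $\mathcal S$ into $n^{d_{\mathcal S}}$ cubes of side $\epsilon$. Let $\phi(x)\le\epsilon/2$ be the distance from $x$ to the boundary of its cube. Draw independent uniform points $\vartheta_{h,i}\in\mathcal G$, one for each step $h$ and cube $i$. For $x$ in cube $i$, the mean reward is $r^0+p_h$, where
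$$r^0(x,a)=\tfrac34-\tfrac14\mathrm{dist}(a,\mathcal G)-\tfrac L4\phi(x),\qquad p_h(x,a)=\tfrac L4\big(\phi(x)-\|a-\vartheta_{h,i}\|\big)_+.$$
Note that $r^0\in[3/8,3/4]$ and $p_h\le L\epsilon/8$.

All states are drawn independently and uniformly, regardless of the actions. Then $V_h^\star=\frac34(H-h+1)$ is constant, and
$$\mathrm{gap}_h(x,a)=\tfrac14\mathrm{dist}(a,\mathcal G)+\tfrac L4\min\{\phi(x),\|a-\vartheta_{h,i}\|\}.$$

The minimum is $1$-Lipschitz within each cube. For $x,x'$ in different cubes, both of its values lie in $[0,\|x-x'\|]$. So Assumption 1 holds. Points of $Z_h^r$ have $\mathrm{dist}(a,\mathcal G)\le48L(H+1)r$. Hence $\mathcal G\subseteq\mathcal G_w$ gives zooming dimension at most $d_{\mathcal S}+w$, with constant $C_d(LH)^d$.

The *core* of a cube is its subset $\{\phi\ge\epsilon/4\}$, which has volume $(\epsilon/2)^{d_{\mathcal S}}$. Let $q_{k,h,i}$ be the probability that $\|A_h^k-\vartheta_{h,i}\|\ge\epsilon/2$, given that $X_h^k$ lies in core $i$. Let $\bar q$ be its average over $k,h,i$. Such a play has gap at least $L\epsilon/16$. By (1), on average over $\vartheta$,
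$$\mathbb E\,\mathrm{Regret}(K)\ge2^{-d_{\mathcal S}-4}L\epsilon HK\,\bar q.\tag{9}$$

### H.2 Proof of Theorem 4.3

**(i)** Let $\nu=\sigma/\sqrt H\le1/4$, $\mathcal G=\mathcal G_{z-d_{\mathcal S}}$ and
$$n=\big\lceil\max\{L/\nu,\ (L^2K/\nu^2)^{1/(z+2)}\}\big\rceil.$$
The reward is $r^0+\nu\xi$, where $\xi\in\{-1,1\}$ has mean $p_h/\nu\le1/8$. It lies in $[0,1]$ and has variance at most $\nu^2$. Since $V_h^\star$ is constant, the instance belongs to $\mathfrak M(z,\sigma)$.

Fix $(h,i)$ and all other coordinates of $\vartheta$. Let $P_g$ be the law of the interaction when $\vartheta_{h,i}=g$. Let $P_\circ$ be its law when $p_h$ is set to zero on cube $i$. Let $T_g$ count the step-$h$ plays in cube $i$ with $\|A_h^k-g\|<\epsilon/2$. These neighborhoods are disjoint, so $\sum_g\mathbb E_\circ T_g\le K\epsilon^{d_{\mathcal S}}$.

The relative entropy of a fair sign with respect to a sign of mean $\mu\in[0,1/8]$ is $-\frac12\ln(1-\mu^2)\le\mu^2$. The chain rule gives $\mathrm{KL}(P_\circ\|P_g)\le\big(L\epsilon/(8\nu)\big)^2\mathbb E_\circ T_g$. By Pinsker's and Jensen's inequalities,
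$$\frac1{|\mathcal G|}\sum_g\mathrm{TV}(P_\circ,P_g)\le\sqrt{\frac{KL^2\epsilon^{z+2}}{128\nu^2}}\le\frac14.$$

Consider the probability of playing within $\epsilon/2$ of $g$ at $(k,h)$, given the seed, the earlier episodes and the event that $X_h^k$ is in core $i$. It is a $[0,1]$-valued function of the seed and the earlier episodes, and these functions sum to at most one over $g$. Therefore $1-q_{k,h,i}\le1/|\mathcal G|+1/4\le3/4$. Now apply (9), using $L\epsilon\ge\frac12\min\{\nu,(\nu^2L^z/K)^{1/(z+2)}\}$.

**(ii)** Use deterministic rewards, let $\mathcal G$ consist of two points of $\mathcal G_0$, and take
$$n=\big\lceil\max\{L,\ (2M/H)^{1/d_{\mathcal S}}\}\big\rceil.$$
The instance is in $\mathfrak M(d_{\mathcal S},0)$, and $\vartheta$ consists of $N=Hn^{d_{\mathcal S}}\ge2M$ fair bits.

Fix $k$. Given the seed and the memory at the start of episode $k$, the entropy of $\vartheta$ is at least $N-M\ge N/2$ bits. Let $\alpha_{h,i}\le1/2$ be the least error probability in guessing $\vartheta_{h,i}$ from this information, and let $\bar\alpha$ be the average. By Fano's inequality and concavity, the binary entropy of $\bar\alpha$ is at least $1/2$. Hence $\bar\alpha\ge1/10$.

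The states of episode $k$ are independent of $\vartheta$, the seed and the memory. So one admissible guess is to simulate the policy at a uniform state of core $i$ and report the point of $\mathcal G$ nearest to its action. This shows $q_{k,h,i}\ge\alpha_{h,i}$. Thus $\bar q\ge1/10$, and (9) completes the proof. ∎

### H.3 Proof of Theorem 4.4

Let $n=\lfloor(64A)^{-2}K^{1/(z+1)}\rfloor$. We may assume $n\ge1$. Suppose, for a contradiction, that $\Upsilon<n^z/128$. Put $\epsilon=1/n$ and $\mathcal G=\mathcal G_z\setminus\{0\}$, so that $|\mathcal G|\ge n^z$. Every episode starts at $x=0$.

*The instances.* The base instance pays $\frac12-\rho(x,a)$ deterministically, where
$$\rho(x,a)=\tfrac18\min\{4\|a\|,\ \epsilon/4+\|x\|+\mathrm{dist}(a,\mathcal G)\}.$$
For $g\in\mathcal G$, instance $g$ adds a bonus of $\frac12$ with probability
$$\tfrac12\big(\epsilon/2-\max\{\|x\|,\|a-g\|\}\big)_+\le\epsilon/4.$$
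Rewards lie in $[0,1]$ and their means are $1$-Lipschitz. Instance $g$ has $\sigma^2\le\epsilon$.

In each instance, the gap is at least $\rho$ wherever no bonus is possible. Where a bonus is possible, the second entry attains the minimum in $\rho$, and comparison with action $g$ shows that the gap is at least $\|a-g\|/8$. Thus $Z_1^r$ is contained in
$$\{\|a\|\le48r\}\ \cup\ \{\|a-g\|\le192r\}\ \cup\ \{\|x\|\le192r,\ \mathrm{dist}(a,\mathcal G)\le192r\},$$
with the middle set omitted for the base instance. Since $z\ge d_{\mathcal S}$, its packing number is at most $C_dr^{-z}$.

*The contradiction.* Let $T_g$ count the plays with $\|a-g\|<\epsilon/2$. In the base instance each such play costs at least $\epsilon/32$, and the expected regret is at most $\Upsilon$. So some $g$ has
$$\mathbb E_{\rm base}T_g\le\frac{32n\Upsilon}{|\mathcal G|}\le\frac n4\le\frac K4.$$
Couple the base instance with instance $g$ until the first bonus. They separate with probability at most $(\epsilon/4)(n/4)=1/16$. Hence $\mathbb E_gT_g\le K/2$.

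In instance $g$, action $g$ has mean $\frac12+\frac{3\epsilon}{32}$, while plays not counted by $T_g$ have mean at most $\frac12$. The expected regret is therefore at least $K/(32n)$. But by the choice of $n$, the assumed guarantee on this instance is at most
$$An^{-\frac1{z+2}}K^{\frac{z+1}{z+2}}+\Upsilon\le\frac K{64n}+\frac K{128n}<\frac K{32n}.$$
This is a contradiction. ∎
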